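# RANDOM EXPLORATION IN CAUSAL SELF-ATTENTION ENVIRONMENTS: LATENT TASKS, SELF-CORRECTION, AND BAYES-OPTIMAL PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many randomly explored episodes are needed to plan in a history-dependent environment generated by a transformer. Covering every history takes a number exponential in the horizon $H$. We prove that quasi-polynomially many suffice for softmax transformers of fixed depth and bounded weight norms, with analytic feedforward layers and no attention sinks. This holds for an unknown prior over any fixed number of latent tasks, without separation or identifiability conditions: two such environments that nearly agree under uniformly random actions nearly agree under every policy. For a single task, the episode complexity of finding an $\varepsilon$-optimal policy is $H^{\Theta(\log(H/\varepsilon))}$, and the lower bound holds even for adaptive exploration. In this case, any predictor with small average loss can be corrected, using one further episode, to be accurate on every history. Gradient training of a one-layer attention network therefore supports near-optimal planning in deep environments. Neither structural condition can be dropped. Attention sinks force $\exp(\Omega(H^{1/4}))$ episodes for every fixed behavior policy, and one ReLU unit forces $\exp(\Omega(H))$ for every algorithm.

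## 1 INTRODUCTION

A world model is fitted to histories produced by exploration and then handed to a planner (Hafner et al., 2019). The planner may select histories that exploration reaches with exponentially small probability, where the training loss appears to say nothing. Anonymous (2027) asks whether causal self-attention trained only on outcomes nevertheless supports near-optimal decisions under a prior over latent tasks. That work gives a positive answer when each outcome depends on one fixed feature. Its general planning guarantee requires every history to be observed, which takes at least $|\mathcal A|^H$ episodes. Its guarantees for higher-order interactions control average error and do not yield multistep planning. We close this gap for environments generated by deep transformers.

Existing ways around exponential coverage need other structure. Kwon et al. (2024) learn mixtures of a fixed number of Markov tasks by adaptive exploration, at a cost polynomial in the number of states. Here the state is the whole history. Zhang & Jiang (2025) evaluate history-dependent policies from offline data under belief-coverage and revealing conditions, which we do not assume. Chen & Moitra (2019) show that low-order moments determine mixtures of product distributions. For low-degree polynomials, Kalavasis et al. (2024) prove transfer inequalities without bounded density ratios, and van Doornmalen et al. (2026) determine the sample complexity of uniform estimation. Polynomial approximation alone does not settle our question. We obtain error $e^{-c\ell}$ at degree $\ell$, but extrapolation can multiply such an error by $H^{\Omega(\ell)}$, an instance of the amplification studied by Du et al. (2020).

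Our main result bounds the distance between two environments under every policy by a power of their distance under random actions. The reciprocal of the exponent is polylogarithmic in $H$ and independent of the width (Theorem 3). Maximum likelihood followed by planning is consequently near Bayes-optimal after quasi-polynomially many episodes. For one task we find the optimal order of the exponent and of the logarithm of the episode complexity (Theorems 5 and 6). To our knowledge, no subexponential planning guarantee was known for these environments.

We also give an end-to-end guarantee for the network and initialization of Anonymous (2027), and lower bounds showing that our structural conditions are needed (Sections 4.1 and 5). *All proofs appear in the appendix.*

## 2 Controlled Processes, Transformer Kernels, and Training Data

Let $\mathcal A$ and $\mathcal Y$ be finite sets of actions and outcomes, and let $q=\max\{|\mathcal A|,|\mathcal Y|\}\ge2$. An episode is a string $z=(a_1,y_1,\dots,a_H,y_H)\in Z=(\mathcal A\times\mathcal Y)^H$ of $n=2H\ge4$ tokens. Stage $k$ pays a known reward $r_k(y_k)\in[0,1]$. A *kernel* $P$ gives the law $P(\cdot\mid z_{<2k})$ of $y_k$ conditional on the preceding tokens.

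An *environment* is a prior $\nu$ on finitely many kernels $P_i$, called tasks. Each episode draws an unobserved task from $\nu$. For a history policy $\pi$, put
$$\Lambda_i(z)=\prod_{k}P_i(y_k\mid z_{<2k}),\qquad \Psi_\pi(z)=\prod_k\pi(a_k\mid z_{<2k-1}).$$
The episode law is $\Psi_\pi\sum_i\nu_i\Lambda_i$. Its outcome conditionals do not depend on $\pi$ and form the Bayes predictive kernel $P_\nu$. We write $\mathrm{SubOpt}_H(\pi)$ for the gap in expected total reward between the best history policy and $\pi$.

Training episodes are independent and, unless stated otherwise, follow the uniformly random policy $\beta$. For kernels $P,\widehat P$, let $\Delta_\pi(P,\widehat P)$ be the total variation distance between their episode laws under $\pi$. Let $\Delta_\infty(P,\widehat P)$ be the largest total variation distance between their outcome laws at any history. If $\widehat\pi$ is optimal under $\widehat P$, then
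$$\mathrm{SubOpt}_H(\widehat\pi)\le 2H\sup_\pi\Delta_\pi(P_\nu,\widehat P)\le 2H^2\Delta_\infty(P_\nu,\widehat P).\tag{1}$$
The first inequality holds because returns lie in $[0,H]$, and the second follows by coupling the stages. If $\mathcal L-\mathcal L^*$ is the excess cross-entropy per stage of $\widehat P$ on exploratory episodes, Pinsker's inequality gives
$$\Delta_\beta(P_\nu,\widehat P)^2\le H(\mathcal L-\mathcal L^*)/2.\tag{2}$$

**Definition 1** (Bounded transformer kernel)**.** Fix $B\ge2$ and $L\ge1$. Each token has an arbitrary position-dependent embedding $x_j=W_j(z_j)\in\mathbb R^d$ of norm at most $B$. At most $L$ layers follow, each of one of two types.

1. An *attention layer* has any number of heads and maps
$$x_t\mapsto x_t+\sum_r\sum_{j\le t}\alpha^r_{tj}V^rx_j,\qquad \alpha^r_{tj}=\frac{\Pi^r_{tj}\exp(x_t^\top A^r_{tj}x_j)}{\sum_{i\le t}\Pi^r_{ti}\exp(x_t^\top A^r_{ti}x_i)}.$$
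In operator norm, $\|A^r_{tj}\|\le B$ and $\sum_r\|V^r\|\le B$. The lower-triangular row-stochastic matrix $\Pi^r$ encodes masks and positional biases.
2. A *position-wise layer* maps $x_t\mapsto\Phi(x_t)$. Here $\Phi:\mathbb R^d\to\mathbb R^d$ satisfies $\|\Phi(0)\|\le B$ and has a holomorphic $B$-Lipschitz extension to $\{x\in\mathbb C^d:\|\operatorname{Im}x\|<1/B\}$.

The kernel is $P(\cdot\mid z_{<2k})=\mathrm{softmax}(Ux_{2k-1})$, where $\|U\|\le B$.

The second type includes residual feedforward blocks with tanh, SiLU or GELU activations, and normalization with a positive stabilizer (Appendix A). The dependence of $A^r_{tj}$ on positions allows rotary embeddings.

**Definition 2** (Sink-free kernel)**.** A bounded transformer kernel is *sink-free* if every $\Pi^r$ has operator norm at most $B$ and column sums at most $B\log n$.

The condition holds whenever $\Pi^r_{tj}$ is nondecreasing in $j\le t$. This covers ordinary causal attention, sliding windows and linear recency biases. In that case $\Pi^r_{tj}\le1/(t-j+1)$, which bounds the column sums. Each row is also a convex combination of averages over windows ending at $t$, so the one-sided maximal inequality of Hardy & Littlewood (1930) bounds the operator norm by $2$.

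Throughout, $c,C>0$ depend only on $B,L,q$ and may change between occurrences. They do not depend on the horizon, the width or the number of heads.

## 3 Latent Tasks and Generalization Beyond the Behavior Policy

**Theorem 3** (Transfer from random actions to every policy)**.** *Let $P_\nu$ and $\widehat P$ be the Bayes predictive kernels of two environments, each with at most $E$ sink-free tasks. Then*
$$\sup_\pi\Delta_\pi(P_\nu,\widehat P)\le4\,\Delta_\beta(P_\nu,\widehat P)^{1/K},\qquad K=(E\log 2H)^{CE^2}.$$

The tasks may be arbitrarily close, may have arbitrarily small prior mass, and need not be identifiable from the episode law.

**Corollary 4** (Bayes value suboptimality from random exploration)**.** *Let $\mathcal M$ be a finite class of such environments containing the true one, and let $\varepsilon,\delta\in(0,1]$. Fit a member of $\mathcal M$ by maximum likelihood on*
$$N\ge2\,(8H/\varepsilon)^{2K}\log(|\mathcal M|/\delta)$$
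*exploratory episodes. With probability at least $1-\delta$, its optimal policy satisfies $\mathrm{SubOpt}_H\le\varepsilon$.*

For models stored in $D$ bits, $\log|\mathcal M|\le D$. For fixed $E$, the requirement is thus linear in the model size and quasi-polynomial in $H$. The benchmark includes policies that act in order to discover the task, although no training episode does so deliberately.

The posterior can change sharply with the history, so a mixture need not inherit the regularity of its tasks. We work instead with the ratios by which each $\Lambda_i$ changes when a few tokens are edited. Their Gram determinant is a discrete analogue of the Wronskian in the classical theory of exponential identities (Borel, 1897). We show that if this determinant is tiny on one small Hamming ball, it is small everywhere. A minimal linear relation among the likelihoods near one episode then extends to all episodes, and one task can be eliminated. Appendix C gives the argument.

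## 4 Uniform Prediction and Episode Complexity for a Single Task

With one task, the predictor need not belong to any model class. Write $z[S\leftarrow z']$ for the string that equals $z'$ on the positions in $S$ and $z$ elsewhere. For each integer $\ell\ge1$, Lemma 11 constructs weights $w_0,\dots,w_\ell$ that depend only on $\ell,n,B,L,q$. Given any kernel $\widehat P$, draw one fresh exploratory episode $z$. The *corrected kernel* $\widetilde P(\cdot\mid z'_{<2k})$ is a probability vector nearest in $\ell_1$ to
$$\sum_{|S|\le\ell}w_{|S|}\,\widehat P\big(\cdot\mid z[S\leftarrow z']_{<2k}\big).\tag{3}$$
Whatever history the planner asks about, $\widehat P$ is evaluated only within $\ell$ edits of the sampled episode.

**Theorem 5** (Self-correction)**.** *Let the true kernel $P$ be sink-free.*

*(a) For every kernel $\widehat P$ and every $\ell\ge1$,*
$$\mathbb E_z\,\Delta_\infty(P,\widetilde P)\le Ce^{-c\ell}+H^{C\ell}\sqrt{\Delta_\beta(P,\widehat P)}.$$

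*(b) If $\widehat P$ is a bounded transformer kernel, no correction is needed:*
$$\Delta_\infty(P,\widehat P)\le C\,\Delta_\beta(P,\widehat P)^{c/\log H}.$$

Recovery from a Hamming ball has a precedent for Boolean functions of low sensitivity (Gopalan et al., 2016). Our weights come from truncating a power series after a conformal change of variable, as in the interpolation method of Barvinok (2016); see also Demanet & Townsend (2019).

**Theorem 6** (Optimal episode complexity)**.**

*(a) If all environments in Corollary 4 have one task, $N\ge H^{C\log(H/\varepsilon)}\log(|\mathcal M|/\delta)$ episodes suffice.*

*(b) Let $H$ be sufficiently large and $e^{-\sqrt H}\le\varepsilon\le1$. There is a class of at most $2^H$ sink-free kernels, with $q=B=2$ and $L=1$, on which every algorithm with expected suboptimality at most $\varepsilon$ needs $H^{c\log(H/\varepsilon)}$ episodes. This holds even if exploration is adaptive. Moreover, the exponent in Theorem 5(b) is optimal up to the value of $c$.*

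At constant accuracy, the answer is therefore $\exp(\Theta(\log^2H))$ episodes. In the worst case, adaptive exploration improves on random actions by at most a constant factor in the exponent. The lower bound uses attention heads to build a reward that vanishes to high order around random action sequences. This is the source of hardness in nonlinear ridge bandits (Rajaraman et al., 2024).

### 4.1 Gradient Training of One-Layer Attention

Let actions and outcomes be binary. For each stage, take a separate copy of the paired multi-head network of Anonymous (2027, Section 4.1). Use its target-independent initialization with $\tau=\sigma_v=1$, and $M=N^4$ head pairs. Train all score and value parameters by one pass of stochastic gradient descent on cross-entropy over $N$ episodes, with step size $N^{-1/2}$. Let $\widehat P$ average the predictions of the $N$ iterates.

**Theorem 7** (Outcome-only training to near-optimal planning)**.** *Let the true kernel be sink-free and let $\varepsilon\in(0,1]$. Suppose $N\ge\exp(C\log^2H\,\log(H/\varepsilon))$. For a suitable $\ell=\Theta(\log(H/\varepsilon))$, an optimal policy under the corrected kernel $\widetilde P$ satisfies $\mathbb E\,\mathrm{SubOpt}_H\le\varepsilon$.*

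No finite model class is needed here, and the cost does not depend on the width of the environment.

## 5 Attention Sinks and Nonanalytic Layers

Bounded transformer kernels give every outcome probability at least $c$ at every history. This noise alone does not make random exploration sufficient.

**Theorem 8** (Attention sinks defeat every fixed behavior policy)**.** *Let $H$ be sufficiently large and fix any history-dependent behavior policy. There are two bounded transformer kernels, with $q=2$, $B=60$, one layer and two heads, that have the following property. Every learner given at most $\exp(cH^{1/4})$ episodes of that policy has expected suboptimality at least $H/10$ for one of them.*

The construction lets many later tokens read the same outcome. The environment uses this redundancy to run a noise-tolerant counter, following the multiplexing idea of von Neumann (1956). Unless the first actions match a key, the counter cancels the reward signal to exponential precision.

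**Proposition 9** (One ReLU unit defeats every algorithm)**.** *Allow one ReLU unit after a uniform-attention layer. For large $H$, there is a class of at most $2^H$ such kernels, with bounded weights, on which every adaptive algorithm needs $e^{cH}$ episodes to reach expected suboptimality $H/80$.*

## 6 Limitations

Depth, weight norms and alphabet size are fixed, and the constants grow rapidly with depth and norm. Bounded norms exclude deterministic transitions and hard content-based attention. Our upper and lower bounds match only for one task. We do not know the correct dependence on $E$, or whether adaptive exploration overcomes sinks. The gradient guarantee concerns one task and a very wide network. Maximum likelihood and planning are treated as exact external procedures, and we make no claim about their running time.

# A Holomorphic Extension and Token Influence

Identify each token with its one-hot vector. For $0<\rho\le1$, let $\Omega$ be the set of complex sequences $\zeta=(\zeta_1,\dots,\zeta_n)$ in which every $\zeta_j$ is at $\ell_1$-distance less than $\rho$ from the probability simplex on its alphabet. This set is open and convex, and it contains $Z$. For $f:Z\to\mathbb R$, define
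$$\|f\|_\Omega=\inf\Big\{\sup_\Omega|F| : F\text{ is holomorphic on }\Omega,\ F|_Z=f\Big\}.$$
This norm is submultiplicative and dominates $\max_Z|f|$.

We also label each alphabet by a cyclic group. The Hamming ball is then $\mathcal B(z,r)=\{z+v:|v|\le r\}$, where $|v|$ counts nonzero entries. It has at most $(nq)^r$ elements. The shift $z\mapsto z+v$ extends to $\Omega$ by permuting the coordinates of $\zeta_j$ for each $j$ in the support of $v$.

The influence estimate below follows the layerwise approach of Hahn (2020), carried out on a complex domain.

**Lemma 10** (Regularity)**.** *There is $\rho=\rho(B,L,q)>0$ such that, for every bounded transformer kernel, the functions $\lambda_{k,y}(z)=\log P(y\mid z_{<2k})$ extend holomorphically to $\Omega$ with $|\lambda_{k,y}|\le C$. If the kernel is sink-free, then for each set $S$ of positions there are $\delta_1,\dots,\delta_H\ge0$ with*
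$$\sum_k\delta_k^2\le C|S|,\qquad\sum_k\delta_k\le C|S|\log^Ln,$$
*such that $|\lambda_{k,y}(\zeta)-\lambda_{k,y}(\zeta')|\le\delta_k$ whenever $\zeta,\zeta'\in\Omega$ agree outside $S$.*

*Proof.* Let $T(R,\eta)$ be the convex set of sequences in $\mathbb C^d$ whose entries are all at distance less than $\eta$ from the real ball of radius $R$.

Consider an attention layer on $T(R,\eta)$, with $\eta\le1/(B(2R+1))$. Every score $s_{tj}=x_t^\top A_{tj}x_j$ satisfies $|s_{tj}|\le\tau:=B(R+1)^2$ and $|\operatorname{Im}s_{tj}|\le1$. Each softmax denominator therefore has real part at least $e^{-\tau}/2$. Hence the layer is holomorphic, and $|\alpha_{tj}|\le2e^{2\tau}\Pi_{tj}$. Moreover,
$$d\alpha_{tj}=\alpha_{tj}\Big(ds_{tj}-\sum_i\alpha_{ti}\,ds_{ti}\Big),\qquad |ds_{tj}|\le B(R+1)(\|dx_t\|+\|dx_j\|).$$
Integrate along the segment between two inputs $x,x'$. Their outputs at position $t$ differ by at most $\sum_jJ_{tj}\|x_j-x'_j\|$, where
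$$J=C(R,B)\Big(I+\sum_r\|V^r\|\,\Pi^r\Big).$$
A position-wise layer satisfies the same bound with $J=BI$.

In both cases $J$ has bounded row sums, and real inputs of norm at most $R$ give real outputs of norm at most $R'=(B+1)(R+1)$. The layer thus maps $T(R,\eta)$ into $T(R',C'(R,B)\eta)$. The embedding $\zeta_j\mapsto\sum_b\zeta_{j,b}W_j(b)$ maps $\Omega$ into $T(B,B\rho)$.

Choose $\rho$ so small that the condition on $\eta$ holds at every layer and the output logits have imaginary parts of size at most one. The denominator estimate above then shows that log-softmax is holomorphic, bounded and Lipschitz on these logits.

If $\zeta,\zeta'$ agree outside $S$, their embeddings differ by at most $4B\mathbf 1_S$ position by position. We may therefore take $\delta_k=C(J_L\cdots J_1\mathbf 1_S)_{2k-1}$, with one factor for each layer. For a sink-free kernel, each factor has norm at most $C$ on $\ell_2$ and at most $C\log n$ on $\ell_1$. □

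We fix this $\rho$ from now on.

To verify the examples after Definition 1, note that tanh, SiLU and GELU vanish at zero and have bounded derivatives on the strip $|\operatorname{Im}x|\le1$. For the normalization $x/\sqrt{\epsilon+x^\top x}$, the condition $\|\operatorname{Im}x\|^2\le\epsilon/3$ gives $\operatorname{Re}(\epsilon+x^\top x)\ge(\epsilon+\|x\|^2)/2$. Its derivative there has norm at most $3\sqrt{2/\epsilon}$.

# B Reconstruction from a Hamming Ball

**Lemma 11** (Local reconstruction)**.**

*(a) There is $\theta=\theta(\rho)\in(0,1)$ such that every $f:Z\to\mathbb R$ can be written as $f=\sum_{j\ge0}\theta^jp_j$. Here $p_j$ is a polynomial of degree at most $j$ in the one-hot coordinates, and $\max_Z|p_j|\le2\|f\|_\Omega$.*

*(b) For each $\ell\ge1$ there are real weights with $\sum_{|S|\le\ell}|w_{|S|}|\le n^{4\ell}$ such that, for all $f$ and all $z,z'\in Z$,*
$$\Big|f(z')-\sum_{|S|\le\ell}w_{|S|}f(z[S\leftarrow z'])\Big|\le Ce^{-c\ell}\|f\|_\Omega.$$
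*In particular, for every $z$,*
$$\max_Z|f|\le Ce^{-c\ell}\|f\|_\Omega+n^{4\ell}\max_{\mathcal B(z,\ell)}|f|.\tag{4}$$

*Proof.* For $0<\sigma\le1$, let $U_\sigma$ be the open $\sigma$-neighborhood of $[0,1]$ in $\mathbb C$. Let $\psi_\sigma$ be the Riemann map from the unit disc onto $U_\sigma$ with $\psi_\sigma(0)=0$ and $\psi_\sigma'(0)>0$. By symmetry, it has real Taylor coefficients and $\psi_\sigma(\theta_\sigma)=1$ for some $\theta_\sigma\in(0,1)$. Schwarz's lemma gives $|\psi_\sigma(x)|\le2|x|$. Normalize $\|f\|_\Omega=1$, and take an extension $F$ with $|F|\le2$.

(a) Fix $z^0\in Z$. For $z\in Z$ and $|x|<1$, the point $z^0+\psi_{\rho/2}(x)(z-z^0)$ lies in $\Omega$. Expand
$$F\big(z^0+\psi_{\rho/2}(x)(z-z^0)\big)=\sum_jp_j(z)x^j.$$
Since $\psi_{\rho/2}(0)=0$, the coefficient $p_j$ has degree at most $j$ in $z$. Cauchy's estimate gives $|p_j(z)|\le2$. Set $x=\theta:=\theta_{\rho/2}$ and take real parts.

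(b) Define
$$u(t)=\sum_{S}t^{|S|}(1-t)^{n-|S|}f(z[S\leftarrow z']),$$
so that $u(1)=f(z')$. Define $u_j$ from $p_j$ in the same way. For $t\in[0,1]$, these are expectations when each token is replaced independently with probability $t$. Hence $|u_j|\le2$ on $[0,1]$. Also $\deg u_j\le j$, because each monomial of $p_j$ involves at most $j$ tokens.

Bernstein's inequality (DeVore & Lorentz, 1993, Chapter 4) states that a polynomial of degree at most $j$, bounded by one on $[0,1]$, is bounded by $R^j$ inside the ellipse with foci $0,1$ and semiaxis sum $R/2$, for any $R>1$. Take $R=\theta^{-1/2}$. Then $|u|\le\sum_j\theta^j|u_j|\le C$ on some $U_\sigma$, where $\sigma$ depends only on $\theta$.

With $\psi=\psi_\sigma$, the Taylor coefficients of $u\circ\psi$ are bounded by $C$. Its degree-$\ell$ Taylor polynomial, evaluated at $\theta_\sigma$, is therefore within $Ce^{-c\ell}$ of $u(1)$. That value equals $\sum_Sw_{|S|}f(z[S\leftarrow z'])$, where
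$$w_s=\sum_{j\le\ell}\theta_\sigma^j\,[x^j]\;\psi(x)^s(1-\psi(x))^{n-s}.$$
These weights vanish for $s>\ell$. On the circle $|x|=1/(2n)$,
$$\sum_S|\psi|^{|S|}|1-\psi|^{n-|S|}\le(1+2/n)^n\le e^2.$$
Cauchy's formula gives $\sum_S|w_{|S|}|\le e^2\sum_{j\le\ell}(2n)^j\le n^{4\ell}$. □

# C Proofs for Latent Tasks

### C.1 Local independence of likelihoods

Let $\Lambda_1,\dots,\Lambda_m$, with $m\le2E$, be the task likelihoods of both environments. Put $R_{v,i}(z)=\Lambda_i(z+v)/\Lambda_i(z)$.

The function $\log\Lambda_i$ extends to $\Omega$ as $\sum_{k,y}\zeta_{2k,y}\lambda_{k,y}(\zeta)$. A shift with support $S$ changes its $k$th term by at most $C$ if $2k\in S$, and by at most $2\delta_k$ otherwise. Lemma 10 thus gives $\|R_{v,i}\|_\Omega\le\exp(C|v|\log^Ln)$.

Fix an integer $\Gamma=\lceil CE\log^Ln\rceil$ large enough that $\Gamma\ge\max\{30,m\}$, $e^\Gamma\ge nq$, and
$$|\mathcal B(z,r)|\le e^{\Gamma r},\qquad\|R_{v,i}\|_\Omega\le e^{\Gamma|v|},\tag{5}$$
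$$\max_Z|f|\le e^{-j}\|f\|_\Omega+e^{\Gamma j}\max_{\mathcal B(z,\Gamma j)}|f|\qquad(j=1,2,\dots).\tag{6}$$
Inequality (6) is (4) with $\ell$ a constant multiple of $j$. By (5), editing $r$ tokens changes each likelihood by a factor between $e^{-\Gamma r}$ and $e^{\Gamma r}$.

For a coefficient vector $b$, write $g_b=\sum_ib_i\Lambda_i$ and $|b|_z=\max_i|b_i|\Lambda_i(z)$. For an integer $s\ge1$, call an index set $I$ *$s$-free* if
$$\max_{\mathcal B(z,s)}|g_b|\ge e^{-s}|b|_z\qquad\text{for all }z\in Z,\ b\in\mathbb R^I.$$
Singletons are $s$-free. The property is preserved by passing to subsets and by increasing $s$.

### C.2 A minimal local relation is global

**Lemma 12.** *Suppose that every proper subset of $I$ is $s$-free and that $I$ is not $\Gamma^6s$-free. Then there is a nonzero $\bar b\in\mathbb R^I$ such that*
$$|g_{\bar b}(z)|\le e^{-s}\sum_{i\in I}|\bar b_i|\Lambda_i(z)\qquad\text{for every }z\in Z.$$

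*Proof.* **Step 1: a relation exists near every string.** Let $R(z)$ be the matrix $(R_{v,i}(z))$, with rows $|v|\le s+1$ and columns $i\in I$. Put $D(z)=\det(R(z)^\top R(z))$. By (5), each entry of $R^\top R$ has $\Omega$-norm at most $e^{3\Gamma(s+1)}\le e^{6\Gamma s}$. Since $|I|\le\Gamma$, all eigenvalues of $R(z)^\top R(z)$ are at most $e^{7\Gamma s}$, and $\|D\|_\Omega\le e^{7\Gamma^2s}$.

Because $I$ is not $\Gamma^6s$-free, there are $z_0$ and $b$ with $|b|_{z_0}=1$ and $|g_b|<e^{-\Gamma^6s}$ on $\mathcal B(z_0,\Gamma^6s)$. Let $z\in\mathcal B(z_0,\Gamma^4s)$. The vector $(b_i\Lambda_i(z))_i$ has Euclidean norm at least $e^{-\Gamma^5s}$. The matrix $R(z)$ maps it to $(g_b(z+v))_v$, whose norm is at most $e^{\Gamma s-\Gamma^6s}$. Therefore
$$0\le D(z)\le e^{7\Gamma^2s}\,e^{2(\Gamma+\Gamma^5-\Gamma^6)s}\le e^{-\Gamma^6s}.$$
Applying (6) with $j=\Gamma^3s$ gives
$$\max_ZD\le e^{(7\Gamma^2-\Gamma^3)s}+e^{(\Gamma^4-\Gamma^6)s}\le e^{-20\Gamma^2s}.$$
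For every $z\in Z$, the least singular value of $R(z)$ is thus at most $D(z)^{1/(2|I|)}\le e^{-10\Gamma s}$. Rescaling a corresponding singular vector gives $b^z\in\mathbb R^I$ with
$$|b^z|_z=1,\qquad|g_{b^z}|\le e^{-9\Gamma s}\ \text{ on }\mathcal B(z,s+1).\tag{7}$$

**Step 2: no term of these relations is negligible.** We claim that
$$|b^z_i|\Lambda_i(z)\ge e^{-2\Gamma s}\qquad(i\in I).\tag{8}$$
This is clear if $i$ attains $|b^z|_z$. Otherwise, delete coordinate $i$ and use the freeness of $I\setminus\{i\}$. This gives $z'\in\mathcal B(z,s)$ with $|g_{b^z}(z')-b_i^z\Lambda_i(z')|\ge e^{-s}$. By (7), $|b_i^z|\Lambda_i(z')\ge e^{-2s}$. Moving back to $z$ loses a factor of at most $e^{\Gamma s}$, which proves (8).

**Step 3: neighboring relations nearly coincide.** Relabel so that $1\in I$, and set $\bar b^z=b^z/b^z_1$. Let $z,z'$ differ in one token, and put $\gamma=b_1^z/b_1^{z'}$. By (5), (7) and (8), $|\gamma|\le e^{3\Gamma s}$.

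The vector $b^z-\gamma b^{z'}$ is supported on $I\setminus\{1\}$. Since $\mathcal B(z,s)\subseteq\mathcal B(z',s+1)$, its combination of likelihoods is bounded by $2e^{-6\Gamma s}$ on $\mathcal B(z,s)$. Freeness gives $|b^z-\gamma b^{z'}|_z\le e^{-5\Gamma s}$. Dividing by (8), we obtain
$$|\bar b_i^{z'}/\bar b_i^z-1|\le e^{-3\Gamma s}\qquad(i\in I).$$

Put $\bar b=\bar b^{z_0}$. Any $z$ is joined to $z_0$ by at most $n$ single-token edits, and $2n\le e^\Gamma$. Multiplying the ratios along this path yields
$$|\bar b_i/\bar b^z_i-1|\le(1+e^{-3\Gamma s})^n-1\le e^{-2\Gamma s}.$$
Together with (7), this gives
$$|g_{\bar b}(z)|\le(e^{-9\Gamma s}+e^{-2\Gamma s})\sum_i|\bar b_i^z|\Lambda_i(z)\le4e^{-2\Gamma s}\sum_i|\bar b_i|\Lambda_i(z).$$
The last factor $4e^{-2\Gamma s}$ is at most $e^{-s}$. □

### C.3 Eliminating tasks

Write $\|g\|_\pi=\sum_z\Psi_\pi(z)|g(z)|$. For every policy, $\|\Lambda_i\|_\pi=1$. The function $\Psi_\beta$ is constant.

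**Lemma 13.** *Let $K_p=\Gamma^{3p(p+1)}$. If $b$ is supported on a set $I$ of size $p\ge1$, then for every policy $\pi$ and every integer $t\ge1$,*
$$\|g_b\|_\pi\le e^{-t}\|b\|_1+e^{K_pt}\|g_b\|_\beta.$$

*Proof.* We use induction on $p$. For $p=1$, the two norms of $g_b$ are equal. For $p\ge2$, set $s_j=\Gamma^{6j-4}K_{p-1}t$ for $1\le j\le p$.

Suppose first that $I$ is $s_p$-free. Then $|b_i|\Lambda_i(z)\le e^{s_p}\sum_{|v|\le s_p}|g_b(z+v)|$ for all $i$ and $z$. Summing against the constant $\Psi_\beta$ gives $|b_i|\le e^{(1+\Gamma)s_p}\|g_b\|_\beta$. Hence
$$\|g_b\|_\pi\le\|b\|_1\le e^{\Gamma^2s_p}\|g_b\|_\beta\le e^{K_pt}\|g_b\|_\beta.$$

Otherwise, choose a smallest nonempty $I'\subseteq I$ that is not $s_{|I'|}$-free. Then $|I'|\ge2$, and all proper subsets of $I'$ are $s_{|I'|-1}$-free. Lemma 12 gives $\bar b\ne0$ with $\|g_{\bar b}\|_\pi\le e^{-s_1}\|\bar b\|_1$ for every policy, including $\beta$.

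Let $i$ maximize $|\bar b_i|$, and put $b'=b-(b_i/\bar b_i)\bar b$. This vector is supported on $I\setminus\{i\}$. It satisfies $\|b'\|_1\le(p+1)\|b\|_1$, and $\|g_b-g_{b'}\|_\pi\le pe^{-s_1}\|b\|_1$ for every policy. The induction hypothesis for $b'$, with $\Gamma t$ in place of $t$, gives
$$\|g_b\|_\pi\le pe^{-s_1}\|b\|_1+(p+1)e^{-\Gamma t}\|b\|_1+e^{\Gamma K_{p-1}t}\big(\|g_b\|_\beta+pe^{-s_1}\|b\|_1\big).$$
Since $s_1=\Gamma^2K_{p-1}t$, the total coefficient of $\|b\|_1$ is at most $(3p+1)e^{-\Gamma t}\le e^{-t}$. □

*Proof of Theorem 3.* Let $b$ list the first prior and the negative of the second. Then $\|b\|_1=2$ and $\|g_b\|_\pi=2\Delta_\pi$. If $\Delta_\beta=0$, then $g_b=0$ and there is nothing to prove. Lemma 13 gives $\Delta_\pi\le e^{-t}+e^{K_mt}\Delta_\beta$, and this also holds trivially at $t=0$. Taking $t=\lfloor\log(1/\Delta_\beta)/(K_m+1)\rfloor$ yields
$$\Delta_\pi\le(e+1)\Delta_\beta^{1/(K_m+1)}.$$
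Finally, $K_m+1\le(E\log n)^{CE^2}$, since $m\le2E$ and $\log n\ge\log4>1$. □

*Proof of Corollary 4.* Let $\mu$ be the true exploratory law, and let $\mu'$ be a candidate law at total variation distance $\Delta$. Apply Markov's inequality to the square root of the likelihood ratio. The candidate has at least the true likelihood with probability at most
$$\Big(\sum_z\sqrt{\mu(z)\mu'(z)}\Big)^N\le(1-\Delta^2)^{N/2}.$$
By a union bound, with probability at least $1-\delta$ the fitted model satisfies
$$\Delta_\beta\le\sqrt{2\log(|\mathcal M|/\delta)/N}.\tag{9}$$
The right side is at most $(\varepsilon/8H)^K$. Apply Theorem 3 and (1). □

# D Proofs for Uniform Prediction

**Lemma 14** (Errors near an exploratory episode)**.** *Let $\mu$ be the exploratory law of a sink-free kernel. For every $g\ge0$ and $\ell\ge1$,*
$$\mathbb E_{z\sim\mu}\max_{\mathcal B(z,\ell)}g\le n^{C\ell}(\mathbb E_\mu g^2)^{1/2}.$$

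*Proof.* Fix a shift $v$ with support $S$. In $\sum_z\mu(z-v)^2/\mu(z)$, factor both laws into conditionals and sum out the tokens from last to first. Uniformly in the preceding tokens, the factors are bounded as follows.

- A position in $S$ contributes at most $C$, because all conditional probabilities are at least $c$.
- An action outside $S$ contributes $1$.
- An outcome $y_k$ outside $S$ contributes one plus a $\chi^2$-divergence. By Lemma 10, this is at most $1+C\delta_k^2$.

The sum is therefore at most $e^{C|S|}$. By Cauchy–Schwarz,
$$\mathbb E_\mu\, g(z+v)=\sum_z\mu(z-v)g(z)\le e^{C|S|}(\mathbb E_\mu g^2)^{1/2}.$$
Sum over the at most $(nq)^\ell$ shifts with $|v|\le\ell$. □

*Proof of Theorem 5.* Let $g_k(z)$ be the total variation distance between $P(\cdot\mid z_{<2k})$ and $\widehat P(\cdot\mid z_{<2k})$, and let $g=\max_kg_k$. By the triangle inequality, $\mathbb E_\mu g_k$ is at most the distance between the two laws of $z_{\le2k}$ plus the distance between the two laws of $z_{<2k}$. Thus $\mathbb E_\mu g_k\le2\Delta_\beta$ and $\mathbb E_\mu g^2\le2H\Delta_\beta$.

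For (a), each function $z\mapsto P(y\mid z_{<2k})$ has $\Omega$-norm at most $C$. By Lemma 11, the vector (3) is within
$$Ce^{-c\ell}+2n^{4\ell}\max_{\mathcal B(z,\ell)}g$$
of $P(\cdot\mid z'_{<2k})$ in $\ell_1$, simultaneously for all $k$ and $z'$. Passing to a nearest probability vector at most doubles this error. Lemma 14 completes the proof of (a).

For (b), apply (4) to each coordinate of $P-\widehat P$ and average over $z\sim\mu$. This gives $\Delta_\infty\le Ce^{-c\ell}+n^{C\ell}\sqrt{\Delta_\beta}$ for every $\ell\ge1$, and trivially for $\ell=0$. If $\Delta_\beta>0$, take $\ell=\lfloor\log(1/\Delta_\beta)/(4C\log n)\rfloor$. Otherwise let $\ell\to\infty$. □

*Proof of Theorem 6(a).* By (1) and Theorem 5(b), it suffices that $\Delta_\beta\le(\varepsilon/(2CH^2))^{(\log H)/c}$. Inequality (9) gives this at the stated sample size. □

# E Proof of the Gradient-Training Guarantee

*Proof of Theorem 7.* Fix a stage. The logit difference of the network is
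$$F_\vartheta(z)=\frac1{\sqrt{2M}}\sum_{r=1}^Mb_r\big[\varphi_z(\omega_{r,+})-\varphi_z(\omega_{r,-})\big],$$
where $\varphi_z$ is one attention head and $|b_r|\le2$. At the initial point $\vartheta_0$, both copies equal $\omega_r^0$, and the pairs $(b_r,\omega_r^0)$ are i.i.d. Put $\phi_r(z)=b_r\nabla\varphi_z(\omega^0_r)$. We use two facts from Anonymous (2027), and adapt its comparison-point argument.

1. Within distance one of $\omega_r^0$, the gradient and Hessian of $\varphi_z$ have norm at most $G=C\sqrt n$ (its Appendix T.3).
2. The operator $\mathcal K$ with kernel $\mathbb E\langle\phi_r(z),\phi_r(z')\rangle$, taken with respect to the uniform measure on the cube, is diagonal in the Walsh basis. Its order-$s$ eigenvalue is at least $n^{-C(s+1)}$ (its Theorem 14 and Proposition 49). For $s=0$, the bound holds because the query gives itself attention weight at least $1/(1+en)$.

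While every head stays within distance one of its initialization, the first fact gives $\|\nabla F\|\le2G$ and $\|\nabla^2F\|\le2G/\sqrt M$.

**Comparison point.** Let $f$ be the true logit difference, and let $0<\eta\le1/2$. Lemmas 10 and 11(a), with later tokens fixed, give a polynomial $p$ of degree at most $C\log(1/\eta)$ with $\max|f-p|\le\eta$. Then $g=\mathcal K^{-1}p$ has $L^2$ norm at most $W=n^{C\log(1/\eta)}$. Assume that $N\ge(28G^3W^2/\eta)^2$.

Let $h_r$ be the uniform average of $g\phi_r$, so $\|h_r\|\le2GW$. Define $\vartheta_*$ by displacing $\omega_{r,\pm}$ from its initial value by $\pm h_r/\sqrt{2M}$. Each head is displaced by less than one, and $\|\vartheta_*-\vartheta_0\|\le2GW$.

The linearization of $F$ at $\vartheta_0$, evaluated at $\vartheta_*$, is $M^{-1}\sum_r\langle\phi_r(z),h_r\rangle$. This is an average of independent terms with mean $p(z)$ and size at most $4G^2W$. Adding the Taylor remainder gives, for every $z$,
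$$\mathbb E|F_{\vartheta_*}(z)-f(z)|\le\eta+8G^3W^2/\sqrt M.$$

**Training.** Let $\mathcal L_i$ be the loss on episode $i$, for $0\le i<N$. It is convex and $1$-Lipschitz in $F$. By induction over the steps, each head moves by at most $2G\sqrt{N/M}\le1$, and the iterates satisfy $\|\vartheta_i-\vartheta_*\|\le4G\sqrt N$. Convexity and Taylor's theorem give
$$\mathcal L_i(\vartheta_i)-\mathcal L_i(\vartheta_*)\le\langle\nabla\mathcal L_i(\vartheta_i),\vartheta_i-\vartheta_*\rangle+16G^3N/\sqrt M.$$
Expanding $\|\vartheta_{i+1}-\vartheta_*\|^2$ and telescoping bounds the average of the inner products by $(2G^2W^2+2G^2)/\sqrt N$.

Episode $i$ is independent of $(\vartheta_i,\vartheta_*)$, and cross-entropy is convex in the predicted probability. The averaged predictor therefore has expected excess loss at most $\eta+28G^3W^2/\sqrt N\le2\eta$ at every stage.

**Planning.** By (2), $\mathbb E\sqrt{\Delta_\beta}\le(H\eta)^{1/4}$. Theorem 5(a) and (1) give
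$$\mathbb E\,\mathrm{SubOpt}_H\le2H^2\big(Ce^{-c\ell}+H^{C\ell}(H\eta)^{1/4}\big).$$
This is at most $\varepsilon$ for suitable $\ell=\Theta(\log(H/\varepsilon))$ and $\log(1/\eta)=\Theta(\ell\log H)$. The condition on $N$ then holds when $\log N\ge C\log^2H\log(H/\varepsilon)$. □

# F Lower Bounds for Adaptive Exploration

In this section, actions are $\pm1$, outcomes lie in $\{0,1\}$, and $r_k(y)=y$.

**Lemma 15.** *Index kernels by $\xi\in\{\pm1\}^H$, with log-odds $\phi_{\xi,k}(a)$ at stage $k$ that depend only on the actions. Suppose that $\mathbb E_\xi\,\phi_{\xi,k}(a)^2\le\eta$ for all $a,k$, where $\xi$ is uniform. Suppose also that every kernel has optimal value at least $(1/2+\gamma)H$. An adaptive algorithm that uses $N$ episodes and has expected suboptimality at most $\gamma H/2$ for every $\xi$ satisfies $N+1\ge4\gamma^2/(H\eta)$.*

*Proof.* Append one test episode of the output policy to the transcript. Compare with the null kernel, whose outcomes are fair coins. Its transcript law does not depend on $\xi$, and its test return has mean $H/2$.

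Each stage contributes $\log\cosh(\phi/2)\le\phi^2/8$ to the Kullback–Leibler divergence from the null law to the law under $\xi$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $\xi$, is at most $\frac14\sqrt{(N+1)H\eta}$. It must be at least $\gamma/2$, because the test return lies in $[0,H]$. □

*Proof of Theorem 6(b).* Put $u_j=\xi_ka_k$ at the action token of stage $k$, and $u_j=0$ at outcome tokens. Let $g_j\in\{0,1\}$ indicate that token $j$ belongs to a stage $k>H/2$. Use the embedding $x_j=(g_j,u_j,u_j^2,0)$ and ordinary causal attention.

Fix an integer $p\ge2$. For $r=0,\dots,p$, set $\rho_r=r/(2p)$. Head $r$ has scores $g_t\log(1+\rho_ru_j)$. These are bilinear with $\|A^r\|\le1$, because on $\{-1,0,1\}$,
$$\log(1+\rho u)=\tfrac u2\log\tfrac{1+\rho}{1-\rho}+\tfrac{u^2}2\log(1-\rho^2).$$
Take $V^r=(-1)^{r+1}2^{-p}\binom pr e_4e_2^\top$, so that $\sum_r\|V^r\|=1$. The log-odds are the fourth coordinate.

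For $k\le H/2$, the heads have the same attention weights and cancel. For $k>H/2$, put $m=(2k-1)^{-1}\sum_{i\le k}\xi_ia_i$ and $\kappa=k/(2k-1)\in[1/2,2/3]$. Head $r$ averages $u$ to
$$\frac{m+\rho_r\kappa}{1+\rho_rm}=\frac\kappa m+\frac{m-\kappa/m}{1+\rho_rm}.$$
The partial-fraction identity $\sum_r(-1)^r\binom pr(1+rx)^{-1}=p!\,x^p/\prod_{r=1}^p(1+rx)$ now gives the log-odds
$$\phi=\frac{p!}{(4p)^p}\cdot\frac{(\kappa-m^2)\,m^{p-1}}{\prod_{r=1}^p(1+\rho_rm)}.$$
This formula also holds at $m=0$, by continuity.

It follows that $|\phi|\le|m|^{p-1}$. A sum of $k$ random signs has $2j$th moment at most $(2jk)^j$, so we may take $\eta=(4p/H)^{p-1}$.

At $a=\xi$, we have $m=\kappa$. Using $p!\ge(p/e)^p$, $\kappa-\kappa^2\ge2/9$ and $1+\rho_r\kappa\le4/3$, we obtain $\phi\ge\frac49\,30^{-p}$. Since $\mathrm{sigmoid}(\phi)\ge1/2+\phi/5$ on $[0,1]$, we may take $\gamma=30^{-p-1}$.

Choose the largest $p$ with $\gamma H\ge2\varepsilon$. For large $H$, we have $p=\Theta(\log(H/\varepsilon))$ and $p\le\sqrt H$. Lemma 15 gives
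$$N+1\ge\frac4H\,900^{-p-1}\big(\sqrt H/4\big)^{p-1},$$
and hence $N\ge H^{p/3}$ for large $H$.

For the last claim, take $p=\lfloor\sqrt H\rfloor$ and compare any one of these kernels with the null kernel. Then $\Delta_\infty\ge30^{-p-1}$, while $\Delta_\beta^2\le H\eta/16\le H^{-cp}$. Any valid exponent in Theorem 5(b) is therefore $O(1/\log H)$. □

*Proof of Proposition 9.* Use the same embedding. One uniform head computes $m$, and the log-odds are $\mathrm{ReLU}(m+g_t-5/4)$. They vanish for $k\le H/2$. For $k>H/2$, they are at least $1/4$ at $a=\xi$, so $\gamma=1/40$ is admissible. They are at most one and vanish unless $m>1/4$, so Hoeffding's inequality allows $\eta=e^{-H/64}$. Apply Lemma 15. □

# G Proof of the Attention-Sink Lower Bound

*Proof of Theorem 8.* **Architecture.** Let actions and outcomes be $\pm1$. Embed token $1$ as $(0,0)$, token $2$ as $(1,0)$, and each later token as $(z_j,0)$. Use two heads with $A=0$ and $V^\pm=\pm30e_2e_1^\top$.

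After the first stage, this layer realizes any log-odds that are affine in the preceding tokens $z_3,z_4,\dots$, with coefficients (including the constant) of absolute sum at most $30$. To see this, place the positive and negative parts of the coefficients, divided by $30$, in the rows of $\Pi^+$ and $\Pi^-$. Put the unused mass on token $1$. All log-odds not specified below are zero.

**The key.** Let $m=\lfloor(H/6)^{1/4}\rfloor$. The first $m+1$ outcomes are fair coins. For $\xi\in\{\pm1\}^m$, put $Q=m^{-1}\sum_{i\le m}\xi_ia_{i+1}$. The law of these actions under the behavior policy does not depend on $\xi$. By Hoeffding's inequality and averaging, we can fix $\xi$ with $\Pr(|Q|>0.1)\le2e^{-m/200}$.

**The counter.** The environment next runs $m$ rounds of $m$ steps on an integer $X$, initially zero. Each round starts by doubling $X$. Each step adds a sign $s$, which is an outcome token.

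Let $T_i=1$ if $X\ge i$, and $T_i=-1$ otherwise. For $-m<i\le m$, the environment keeps a proxy $\bar T_i$. Initially this is the constant $T_i$, and later it is the average of a block of outcomes. Set $\bar T_{-m}=1$ and $\bar T_{m+1}=-1$. The proxies are updated as follows.

- Doubling only relabels them: the new $\bar T_i$ is the old $\bar T_{\lceil i/2\rceil}$.
- A step first emits $s$ with log-odds $10(2Q-\bar T_1)$. For each $i$, it then emits $m$ outcomes with log-odds $10(s+\bar T_{i-1}+\bar T_{i+1})$, using the old proxies. Their average is the new $\bar T_i$.

This takes $1+m+m^2(1+2m^2)\le H/2$ stages in total. If $S_b$ is the sum of the signs in round $b$, the final value of $X$ satisfies
$$\phi:=\frac X{m2^m}=\frac1m\sum_{b=1}^m2^{-b}S_b.$$
Thus $\phi$ is linear in the tokens, with coefficients summing to $1-2^{-m}$.

The two kernels are indexed by $\sigma=\pm1$. In each of the last $H'=\lfloor H/2\rfloor$ stages, the log-odds are $30\sigma\phi$ and the reward is $\mathbf 1\{y=1\}$. Earlier rewards are zero.

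**Values.** The law of $\phi$ does not depend on $\sigma$, so the two values of any policy sum to $H'$. Playing $\sigma\xi$ makes $Q=\sigma$. Each sign then equals $\sigma$ with probability at least $0.999$, whatever the proxies are. For large $H$, we get $\mathbb E[\sigma\phi]\ge0.99$, and hence $\Pr(\sigma\phi\le1/2)\le0.02$. Both optimal values are therefore at least $0.9H'$.

**Behavior episodes.** Suppose that $|Q|\le0.1$, that $|X|\le m$, and that each proxy is within $0.1$ of $T_i$. Call the next step *wrong* if $s\ne-T_1$. This has conditional probability at most $e^{-7}$.

Since $T_{i-1}\ge T_{i+1}$, the new value of $T_i$ is the majority of $s,T_{i-1},T_{i+1}$. Each outcome in block $i$ independently equals this majority with probability at least $1-e^{-8}$. The new proxy is thus within $0.1$ of it except with probability $e^{-cm}$. Doubling preserves this accuracy.

Stop the process at the first inaccurate proxy, or when a round has more than $m/8$ wrong steps. We claim that $|X|\le m$ until then. Put $Y=|X-1/2|$. A correct step replaces $Y$ by $\max\{Y-1,1/2\}$, and a wrong step adds one.

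Suppose a round starts, after doubling, with $Y\le m/2$. Then $Y\le5m/8$ throughout the round. If the round is completed, $Y$ reaches $1/2$ during it, since otherwise $Y$ would fall by at least $3m/4$. The round therefore ends with $Y\le1/2+m/8$. After the next doubling, $Y\le3/2+m/4\le m/2$. This proves the claim by induction.

By Azuma's inequality and a union bound, with probability at least $1-e^{-cm}$ we have $|Q|\le0.1$ and the process never stops. On that event, $|\phi|\le2^{-m}$. The two laws of a behavior episode are therefore within total variation distance $e^{-cm}+15H2^{-m}$.

For $N\le\exp(cH^{1/4})$ with $c$ small, the two laws of the training data are within distance $0.1$. The expected value of any learner, averaged over $\sigma$, is then at most $0.55H'$. Its expected suboptimality is at least $0.35H'\ge H/10$ for one of the two kernels. □
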